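# A Complexity Trichotomy for Economic Dispatch with Affine Dispatch Factors in Multi-energy Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dispatch factors make the constraints of an energy hub bilinear. For one particular hub, Wang et al. (2020) removed the bilinearity by a nonlinear mapping and obtained a convex distributed algorithm. This paper determines when such a mapping exists for hubs whose coupling matrix is rational and affine in the dispatch factors. We consider networks with any number of buses, built from a fixed finite library of such hubs and from fixed-ratio converters. Depending on the library, economic dispatch with linear costs is a linear program, is NP-complete, or is complete for the existential theory of the reals, $\exists\mathbb R$. A continuous convex reformulation exists for every network only in the first case. For independent dispatch factors, a rank and sign test decides the case. We also prove that the standard pooling problem is $\exists\mathbb R$-complete, even with one quality attribute and all in- and out-degrees at most two.

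**Keywords:** Multi-energy systems, economic dispatch, energy hub, hidden convexity, pooling problem, existential theory of the reals

## 1. INTRODUCTION

In a multi-energy system (MES), electricity, gas and heat are converted into one another inside energy hubs (EHs). An EH is described by a coupling matrix that depends on dispatch factors, the settings of its valves (Geidl and Andersson, 2007). Economic dispatch (ED) chooses these factors together with the inputs, so its equality constraints are bilinear.

Distributed methods with global guarantees usually need convex constraints. Wang et al. (2020) observed that, for an EH with a transformer, a combined heat and power (CHP) unit and a furnace, a fractional linear mapping of the dispatch factor makes the constraints linear. They then solved ED by dual splitting. Other linear models replace dispatch factors by branch flows (Almassalkhi and Hiskens, 2011; Wang et al., 2019), an idea that goes back to linear programs with variable columns (Dantzig, 1963, Ch. 22). Rank-one dependence on parameters is also known to give piecewise linear solution sets (Popova, 2014). These are sufficient conditions. They do not say which EHs can be linearized by some other mapping, or how hard the remaining ones are.

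The best studied difficult case is a valve that divides a blend, such as natural gas mixed with hydrogen. It leads to the pooling problem (Haverly, 1978), which is strongly NP-hard (Alfaki and Haugland, 2013). Haugland (2016) proved NP-hardness with one quality attribute and, separately, with in-degrees or out-degrees at most two. Boland et al. (2017) list the combinations of these restrictions as open. To our knowledge, it was not known whether pooling belongs to NP.

Related classifications exist for abstract constraints. Bodirsky et al. (2012) showed that adding a semialgebraic relation that is not essentially convex to linear programming makes it NP-hard, and we use their idea of cutting the relation with a segment. Miltzow and Schmiermann (2024) proved $\exists\mathbb R$-hardness for addition together with suitably curved constraints. Neither result classifies EHs or applies directly to the restricted networks of pooling.

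This paper makes three contributions.

1) We classify all finite libraries of EHs with rational affine coupling. For networks built from the library and from fixed-ratio converters, ED with linear costs is in P, NP-complete or $\exists\mathbb R$-complete, according to an explicit geometric criterion (Theorem 11). In the last case the feasible sets are universal in the manner of Mnëv (1988): they have the topology of arbitrary finite simplicial complexes and require arbitrary real algebraic numbers (Corollary 13).

2) We prove that pooling is $\exists\mathbb R$-complete with one attribute and all degrees at most two (Theorem 12). Thus it is not in NP unless NP $=\exists\mathbb R$, and both degree-restricted cases above are NP-hard.

3) We treat the architecture of Wang et al. (2020), in which EHs share their input buses and serve fixed loads. For square invertible EHs with one factor and with input limits, either a fractional linear mapping like theirs works or ED is NP-hard (Theorem 6).

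Section 2 formulates the problem, and Section 3 studies linearization. Section 4 contains the complexity analysis, Section 5 gives examples, and Section 6 concludes.

*Notations:* Vector inequalities are componentwise, and $e_c$ is the $c$-th unit vector. Sums of sets are Minkowski sums. For a set $\mathcal A$ of matrices, $\mathcal Ap=\{Ap:A\in\mathcal A\}$. An edge of a polytope is a one-dimensional face, and parallel edges have the same direction.

## 2. PROBLEM FORMULATION

### 2.1 EH Model

An EH with $n$ inputs and $r$ outputs satisfies $l=A(\alpha)p$ and $p\ge0$, where $\alpha$ collects its dispatch factors.

**Assumption 1.** The admissible coupling matrices form a polytope $\mathcal A=\operatorname{conv}\{A_1,\dots,A_N\}$, where each $A_j$ is rational and entrywise nonnegative.

This covers nonnegative matrices $A(\alpha)$ that are rational affine functions of $\alpha$, with $\alpha$ in a box or a product of simplices. We call $\mathcal A$ a *hub type*. Its operating set and support function are

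$$
R(\mathcal A)=\{(p,l):p\ge0,\ l\in\mathcal Ap\},\qquad h(p,y)=\max_j\,y^TA_jp .
$$

The set $R(\mathcal A)$ is a closed cone, which need not be convex.

### 2.2 Network Model

A *converter* is an EH with one input and a constant coupling column whose entries sum to at most one. Transformers, furnaces and CHP units are examples. A *library* $\mathcal L$ is a finite set of hub types.

A network over $\mathcal L$ consists of buses, supplies and units. Each unit is a converter or an EH with a type in $\mathcal L$. Every supply and every port of a unit is attached to a bus, and bus $b$ has a fixed load $d_b\ge0$. All data are rational. The library is fixed, while the network and its converter efficiencies are part of the input.

### 2.3 ED Problem

With convex supply costs $C_k$, the ED problem is

$$
\begin{aligned}
\min_{s,p,l}\ &\sum_kC_k(s_k)\\
\text{s.t. }&\text{supplies}+\text{unit outputs}=d_b+\text{unit inputs at each bus }b,\\
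&(p_i,l_i)\in R(\mathcal A_i),\quad \underline p_i\le p_i\le\overline p_i,\quad \underline s_k\le s_k\le\overline s_k .
\end{aligned}\tag{1}
$$

We call $(s,p,l)$ a *dispatch*. The decision problem $\mathrm{ED}(\mathcal L)$ asks, for rational linear costs, whether some feasible dispatch costs at most a given rational number.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations and inequalities with integer coefficients. It contains NP and is contained in PSPACE (Canny, 1988). Whether it equals NP is open.

## 3. LINEARIZATION OF HUB CONSTRAINTS

In this section we divide hub types into three classes and then consider EHs with fixed loads.

### 3.1 Three Classes of Hubs

**Definition 2.** A hub type $\mathcal A$ is

- *additive* if $\mathcal Ap=\sum_cp_c\,\mathcal Ae_c$ for all $p\ge0$;
- *rotating* if the polytopes $\mathcal Ap$, $p\ge0$, have infinitely many edge directions altogether;
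- *switching* if it is neither additive nor rotating.

Every edge of a Minkowski sum is parallel to an edge of a summand. Hence an additive type is not rotating, and the classes are disjoint.

**Lemma 3.** The following are equivalent: $\mathcal A$ is additive; $h(\cdot,y)$ is linear on $p\ge0$ for every $y$; $R(\mathcal A)$ is convex. In this case $(p,l)\in R(\mathcal A)$ if and only if there is $w\ge0$ with

$$
p_c=\sum_jw_{cj}\ \ \forall c,\qquad l=\sum_{c,j}w_{cj}A_je_c.\tag{2}
$$

**Proof.** The support function of $\sum_cp_c\mathcal Ae_c$ is $\sum_cp_ch(e_c,y)$, so the first two statements are equivalent. Additivity gives (2), which implies convexity.

Suppose that $R(\mathcal A)$ is convex. Being a cone, it is closed under addition. It contains $(p_ce_c,\,p_cM_ce_c)$ for every $M_c\in\mathcal A$, so $\sum_cp_c\mathcal Ae_c\subseteq\mathcal Ap$. The reverse inclusion always holds. ∎

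**Lemma 4.** (a) The type $\mathcal A$ is rotating if and only if there are $j,k$ with $\operatorname{rank}(A_j-A_k)\ge2$ and a nonempty open set $O$ of positive vectors such that $[A_jp,A_kp]$ is an edge of $\mathcal Ap$ for all $p\in O$.

(b) If $\mathcal A$ is not rotating, then $R(\mathcal A)$ is a finite union of rational polyhedral cones.

**Proof.** If such $j,k,O$ exist, then $(A_j-A_k)O$ is open in a subspace of dimension at least two. It contains infinitely many directions, so $\mathcal A$ is rotating.

Suppose that they do not exist. We show that $\mathcal A$ is not rotating and that the conclusion of (b) holds, which proves both parts.

Let $S_{jk}$ be the set of $p>0$ for which $[A_jp,A_kp]$ is an edge of $\mathcal Ap$. It is semialgebraic by the Tarski–Seidenberg theorem. If $\operatorname{rank}(A_j-A_k)\ge2$, it has empty interior and is therefore nowhere dense (Bochnak et al., 1998, Ch. 2). For each difference $A_j-A_k$ of rank one, choose a rational vector spanning its range, and let $U$ be the set of these vectors. Then, for a dense set of $p\ge0$, every edge of $\mathcal Ap$ is parallel to a member of $U$.

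The hyperplanes $u^\perp$, $u\in U$, cut $\mathbb R^r$ into finitely many closed, full-dimensional, rational polyhedral cones. Fix such a cone $K$ and a point $p$ of the dense set. A vector $y\in\operatorname{int}K$ is orthogonal to no edge, so it is maximized at a single vertex of $\mathcal Ap$. This vertex is locally constant in $y$, hence constant on $\operatorname{int}K$. Consequently,

$$
\text{there is an index }j\text{ with }h(p,y)=y^TA_jp\text{ for all }y\in K.\tag{3}
$$

Taking limits along subsequences with constant $j$ extends (3) to all $p\ge0$.

Now take any $p\ge0$ and an edge of $\mathcal Ap$ with direction $g$. The vectors $y$ that expose this edge form a nonempty relatively open subset of $g^\perp$, and $h(p,\cdot)$ is not differentiable at them. By (3), they lie on the hyperplanes $u^\perp$. Hence $g^\perp=u^\perp$ for some $u\in U$, and $\mathcal A$ is not rotating.

Finally, let $Y$ be a finite set containing rational generators of every cone $K$. By (3), $l\in\mathcal Ap$ if and only if $y^Tl\le h(p,y)$ for all $y\in Y$. This says that for each $y\in Y$ some $j$ satisfies $y^Tl\le y^TA_jp$. Together with $p\ge0$, it describes a finite union of rational polyhedral cones. ∎

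For independent dispatch factors, the class can be read from the matrices.

**Proposition 5.** Let $A(\alpha)=B+\sum_k\alpha_kE_k$, where the $\alpha_k$ range independently over $[0,1]$. This type is rotating if and only if some $E_k$ has rank at least two. It is additive if and only if every $E_k$ can be written as $u_kv_k^T$ with $v_k\ge0$.

**Proof.** The set $\mathcal Ap$ is a zonotope, whose edge directions are those of the nonzero vectors $E_kp$. This proves the first claim. For the second,

$$
h(p,y)=y^TBp+\sum_k\max\{0,\,y^TE_kp\}.
$$

A sum of convex functions is linear only if every term is. The $k$-th term is linear on $p\ge0$ exactly when $y^TE_k$ has no two entries of opposite sign. A row space of dimension at least two contains a nonzero vector with entry sum zero. Hence the sign condition holds for all $y$ exactly when $E_k=u_kv_k^T$ with $v_k\ge0$. Lemma 3 completes the proof. ∎

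### 3.2 Hubs with Fixed Loads

**Theorem 6.** Let the hub type $A(\alpha)=B+\alpha E$ be $n\times n$ and invertible for all $\alpha\in[0,1]$, and put $M=B^{-1}E$. Consider (1) when all EHs have this type, draw from the same $n$ buses, and serve fixed loads $l_i$.

(a) If $M^2=\gamma M$ for a scalar $\gamma$, taken as $0$ when $M=0$, then the mapping $\beta_i=\alpha_i/(1+\gamma\alpha_i)$ makes all constraints linear.

(b) Otherwise, deciding feasibility is NP-hard.

**Proof.** (a) If $M\ne0$, then $\gamma$ is an eigenvalue of $M$. Invertibility thus gives $1+\gamma\alpha>0$ on $[0,1]$, so $\beta$ increases continuously from $0$ to $1/(1+\gamma)$. Direct multiplication gives $(I+\alpha M)^{-1}=I-\beta M$. Hence $p_i=(I-\beta_iM)B^{-1}l_i$ is affine in $\beta_i$.

(b) If $Mx$ and $M^2x$ were dependent for all $x$, every nonzero vector in the range of $M$ would be an eigenvector, and $M^2=\gamma M$ would follow. So they are independent for some $x$, and hence for some rational $x>0$. For the load $l=Bx$, the input is

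$$
p(\alpha)=(I+\alpha M)^{-1}x=x-\alpha Mx+\alpha^2M^2x+O(\alpha^3).
$$

Since $Mx\neq0$, we have $p(\alpha)\ne x$ for $\alpha>0$. Near $0$, every coordinate of $p$ is monotone, and at least one is strictly monotone. For a small rational $\bar\alpha>0$, the box $Q$ spanned by $p(0)$ and $p(\bar\alpha)$ is therefore positive, and $p(\alpha)\in Q$ exactly when $\alpha\le\bar\alpha$.

Project $\mathbb R^n$ linearly to the plane, sending $-Mx$ and $M^2x$ to the two unit vectors. For small $\bar\alpha$, the arc $p([0,\bar\alpha])$ becomes the graph of a strictly convex function. So some affine function $\psi$ vanishes at the endpoints of the arc and is negative on the rest of it.

We reduce from PARTITION (Garey and Johnson, 1979). Given positive integers $t_i$ with sum $2T$, give EH $i$ the load $t_il$ and the input limits $t_iQ$. Fix the supplies at $T(p(0)+p(\bar\alpha))$. The balance equations become

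$$
\frac1{2T}\sum_it_i\,p(\alpha_i)=\frac{p(0)+p(\bar\alpha)}2,\qquad \alpha_i\in[0,\bar\alpha].
$$

Applying $\psi$ shows that every $\alpha_i$ is $0$ or $\bar\alpha$. The equations then hold exactly when the $t_i$ with $\alpha_i=\bar\alpha$ sum to $T$. ∎

**Remark 7.** Fixed loads can hide the class of an EH. For $n\ge2$, the type $A(\alpha)=(1+\alpha)I/2$ is rotating but satisfies (a). In the networks of the next section, the outputs are variables.

## 4. COMPLEXITY ANALYSIS

In this section we introduce a normal form for polynomial systems. We realize it first with EHs and then with pools.

### 4.1 Product Systems

For a variable $z\in[0,1]$, call $z$ and $1-z$ its *literals*. A *product system* has variables in $[0,1]$ and equations of two kinds:

$$
xy=z,\qquad\qquad \ell_1+\dots+\ell_t=\kappa\quad(1\le t\le4).\tag{4}
$$

Here $x,y,z$ are variables, the $\ell_i$ are literals, and $\kappa\ge0$ is rational. Repetitions are allowed.

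We use the following theorem of Abrahamsen et al. (2022). It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ has a solution with all variables in $[1/2,2]$.

**Lemma 8.** (a) Solvability of product systems is $\exists\mathbb R$-hard, even with $\kappa\in\{1/4,1/2,1,5/4\}$.

(b) Let $S\subseteq[0,1]^n$ be the set of common zeros in the cube of finitely many rational polynomials. Then some product system has solution set $\{(x,\pi(x)):x\in S\}$, where $\pi$ is a rational polynomial map.

**Proof.** (a) Substitute $X=2x$ for each variable. Impose $x\ge1/4$ by $x+(1-x')=5/4$, with a new variable $x'$. The three kinds of equations become $x=1/2$, then $x+y+(1-z)=1$, and finally the pair $xy=w$, $w=1/4$.

(b) Build a variable for each monomial by product equations. All these values lie in $[0,1]$. The remaining equations are linear. After clearing denominators and repeating literals, each says that a sum of $t$ literals equals a rational $\kappa$. If $\kappa<0$, replace it by the unsolvable equation $z=2$.

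Otherwise, pad the sum with a variable fixed at $0$ until $t$ is a power of two. Average the literals along a binary tree, writing $w=(\ell+\ell')/2$ as

$$
w+w+(1-\ell)+(1-\ell')=2 .
$$

Require the root to equal $\kappa/t$. Every new variable is a polynomial in $x$ with values in $[0,1]$. ∎

### 4.2 Networks of Hubs

**Lemma 9.** Consider a system in $z\in[0,1]^\nu$ made of rational linear equations and of constraints $(p(z),l(z))\in R(\mathcal A)$, where $\mathcal A\in\mathcal L$ and $p,l$ are rational affine maps. One can construct in polynomial time an acyclic network with fixed supplies and one library EH per such constraint. Its feasible set is the image of the solution set under a rational affine map that has $z$ among its coordinates.

**Proof.** For each variable $z_k$, take a bus with a fixed unit supply that feeds two converters. Their inputs are the literals $z_k$ and $1-z_k$.

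Every rational affine function $\phi(z)$ is a constant $\phi_0$ plus a nonnegative combination of literals. A *meter* for $\phi$ is a new bus to which the converters deliver $\epsilon$ times this combination. It has a fixed supply $\epsilon\phi_0$ if $\phi_0\ge0$, and a load $-\epsilon\phi_0$ otherwise. Its net injection is thus $\epsilon\phi(z)$. We choose one rational $\epsilon>0$ for all meters, small enough that the efficiencies of each converter sum to at most one.

A meter with nothing else attached imposes $\phi(z)=0$. For a hub constraint, attach input $c$ of a new EH to its own meter for $p_c(z)$, and output $c$ to its own meter for $-l_c(z)$. Balance forces the port flows to be $\epsilon(p(z),l(z))$. Since $R(\mathcal A)$ is a cone, this is feasible exactly when the constraint holds.

Take zero lower limits and inactive upper limits on all inputs. Every flow is then an affine function of $z$. ∎

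The next lemma is the main step. Two copies of a rotating EH can hold each other on an edge, and there they multiply exactly.

**Lemma 10.** If $\mathcal A$ is rotating, there are rational affine maps $p,l^+,l^-$ of $(x,y,z)$ such that, on $[0,1]^3$,

$$
xy=z\iff (p,l^+)\in R(\mathcal A)\ \text{ and }\ (p,l^-)\in R(\mathcal A).
$$

**Proof.** Take $j,k,O$ from Lemma 4 and put $E=A_j-A_k$. Choose a rational $p^0\in O$. Then $Ep^0\ne0$, because an edge has distinct endpoints. Since $\operatorname{rank}E\ge2$, there is a rational $q$ such that $Ep^0$ and $Eq$ are independent. Scale $q$ so that $[p^0,p^0+q]\subset O$, and define

$$
p=p^0+xq,\qquad l^\pm=\tfrac12(A_j+A_k)p\pm\tfrac12\left(yEp^0+zEq\right).
$$

Suppose that $l^+,l^-\in\mathcal Ap$. Their midpoint lies on the edge $[A_jp,A_kp]$. An edge is a face, so both points lie on it. Hence, for some scalar $\sigma$,

$$
yEp^0+zEq=\sigma Ep=\sigma Ep^0+\sigma xEq .
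$$

Independence gives $\sigma=y$ and $z=xy$. Conversely, if $z=xy$, then $l^\pm=\left(\frac{1\pm y}2A_j+\frac{1\mp y}2A_k\right)p\in\mathcal Ap$. ∎

**Theorem 11.** Let $\mathcal L$ be a library satisfying Assumption 1.

(i) If all its types are additive, then (1) has an exact reformulation of polynomial size with linear constraints and the same costs. In particular, $\mathrm{ED}(\mathcal L)$ is in P.

(ii) If some type is switching and none is rotating, then $\mathrm{ED}(\mathcal L)$ is NP-complete.

(iii) If some type is rotating, then $\mathrm{ED}(\mathcal L)$ is $\exists\mathbb R$-complete.

The hardness statements already hold for feasibility in acyclic networks.

**Proof.** (i) Replace each hub constraint by (2).

(ii) By Lemma 4(b), one can guess a polyhedral cone for each EH and solve a linear program. So the problem is in NP.

Let $\mathcal A$ be switching. By Lemmas 3 and 4, $R(\mathcal A)$ is closed and nonconvex, and its rational points are dense in it. So some segment between two rational points of $R(\mathcal A)$ leaves $R(\mathcal A)$. The intersection of this segment with $R(\mathcal A)$ is a finite union of closed intervals with rational endpoints. Let $\xi$ and $\xi'$ be the endpoints of a gap between two consecutive intervals. For $z\in[0,1]$,

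$$
\xi+z(\xi'-\xi)\in R(\mathcal A)\iff z\in\{0,1\}.\tag{5}
$$

Together with equations $z_i+z_j+z_k=1$, this expresses the NP-complete problem ONE-IN-THREE 3SAT without negations (Garey and Johnson, 1979). Lemma 9 turns the system into a network.

(iii) Introducing the convex weights of $A_1,\dots,A_N$ as variables shows membership in $\exists\mathbb R$. For hardness, take a product system from Lemma 8(a), replace each product by the two constraints of Lemma 10, and apply Lemma 9. ∎

In case (i), all constraints except the linear bus balances are local polyhedral constraints. This is the form required by convex distributed methods such as that of Wang et al. (2020).

### 4.3 Pooling Networks

Theorem 11 uses converters to copy flows. Pooling networks have no converters, so they need a separate construction.

A pooling instance has sources $i$, pools $k$ and terminals $j$. Arcs run from sources to pools and from pools to terminals. Each node has a capacity and each arc has a unit profit. Source $i$ has quality $\lambda_i$, and terminal $j$ has a quality bound $\mu_j$. A flow $f\ge0$ is feasible if it is conserved at pools, respects the capacities, and admits pool qualities $q_k$ with

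$$
q_k\sum_if_{ik}=\sum_i\lambda_if_{ik}\ \ \forall k,\qquad \sum_k(q_k-\mu_j)f_{kj}\le0\ \ \forall j.\tag{6}
$$

With several attributes, (6) is imposed for each. The question is whether the profit can reach a given $\Gamma$. Shifting all qualities and bounds by one constant changes nothing, so we may use negative qualities.

**Theorem 12.** The pooling problem is $\exists\mathbb R$-complete. This remains true with one attribute, $\lambda_i\in\{-1,0,1\}$, $\mu_j=0$, all in-degrees and out-degrees at most two, and capacities and profits from a fixed finite set.

**Proof.** Membership is immediate from (6). For hardness, take a product system. For each equation $xy=z$, add variables $a,b,v\in[0,1]$ with

$$
2a=1+x-y-z,\qquad 2b=y+z,\qquad 2v=y.\tag{7}
$$

If $z=xy$, then $a=(1+x)(1-y)/2$, $b=(1+x)y/2$ and $v=y/2$ lie in $[0,1]$, so no solution is lost. Convert (7) into sum equations as in Lemma 8(b). Each product adds boundedly many equations, with constants from a fixed finite set.

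*Step 1: Profits.* All pools have capacity 4, and all $\mu_j$ are zero. Some sources and terminals will be *marked*. An arc leaving source $i$ has profit $\lambda_i$, plus 1 if $i$ is marked. An arc entering a terminal has profit 1 if the terminal is marked, and 0 otherwise. Let $\Gamma$ be the total capacity of the marked nodes.

By (6) and conservation, the profit equals the throughput of the marked nodes plus $\sum_j\sum_kq_kf_{kj}$. Each inner sum is nonpositive, so the profit is at most $\Gamma$. It equals $\Gamma$ exactly when every marked node is full and every terminal constraint in (6) is an equality. We call such flows *exact*, and consider only these.

*Step 2: Variables.* An *inlet of type* $e\in\{-1,0,1\}$ is an arc from a source of quality $e$. To give a terminal an inlet, we insert a pool with one incoming and one outgoing arc. The *level* of an inlet is its flow if $e=\pm1$, and half its flow if $e=0$.

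A *link* is a marked source that feeds two inlets of the same type. Its capacity is 1 if $e=\pm1$ and 2 if $e=0$, so the two levels sum to one. Every inlet that is not fed by a link gets its own unmarked source of capacity 2.

A *cell* consists of a pool and a marked terminal of capacity 2. The pool has inlets of types $-1$ and $1$, and its only outgoing arc enters the terminal. The terminal also has an inlet of type 0. Exactness says precisely that the three inlets carry $u$, $u$ and $2-2u$ for some $u\in[0,1]$.

For each variable $z$, arrange cells in a ring whose length is a multiple of six. Join cells $t$ and $t+1$ by a link of type $e\equiv t\pmod 3$. For each of the three types, the link imposes $u_{t+1}=1-u_t$. The ring thus has one degree of freedom, which we identify with $z=u_0$.

Every cell has one spare inlet. Among six consecutive cells, each type occurs once as a spare inlet of level $z$ and once as a spare inlet of level $1-z$. By linking to a spare inlet, we can therefore set the level of any further inlet to any literal. We make each ring long enough for all its uses.

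*Step 3: Sums.* For $\ell_1+\dots+\ell_t=\kappa$, take a marked terminal of capacity $2\kappa$. Feed it from at most two pools, each with one outgoing arc and at most two inlets. Use $t$ inlets in total, all of type 0, with levels $\ell_1,\dots,\ell_t$. The quality constraint is automatically an equality, and the terminal is full exactly when the equation holds.

*Step 4: Products.* For $xy=z$, take a pool with a type 0 inlet of level $a$ and a type 1 inlet of level $b$. It feeds two terminals $T$ and $T'$ of capacity 1. Terminal $T$ is marked and has a type $-1$ inlet of level $v$. Terminal $T'$ is unmarked and has a type $-1$ inlet fed by its own source.

Step 3 enforces (7), so $2a+2b=1+x>0$. The pool has positive throughput $2a+b$ and quality $b/(2a+b)$. Since $T$ is full, it receives $1-v$ from the pool. Its quality constraint reads

$$
(1-v)\frac b{2a+b}=v,\qquad\text{that is,}\qquad b=v(2a+2b).
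$$

By (7), this is $y+z=y(1+x)$, or $z=xy$.

Conversely, let $z=xy$. The pool then has throughput $(1+x)(1-v)$ and quality $v/(1-v)$. It sends $1-v$ to $T$ and $x(1-v)$ to $T'$. The quality constraint of $T'$ is an equality exactly when its inlet carries $xv$. The throughput of $T'$ is then $x\le1$, so the flow is feasible.

*Step 5: Conclusion.* Each inlet carries at most 2, so the capacities of pools and unmarked sources are respected. Exact flows therefore correspond bijectively to solutions of the product system. The flow is a rational polynomial function of the solution, and each variable is the flow on some arc. The instance has polynomial size, and all degrees are at most two. Lemma 8(a) gives the claim. ∎

The degree bound at pools cannot be lowered. If every pool has one incoming arc or one outgoing arc, the quality delivered to each terminal is linear in the flow, and pooling is a linear program.

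### 4.4 Obstructions to Reformulation

The following consequences need no complexity assumption.

**Corollary 13.** If $\mathcal L$ contains a type that is not additive, then some network has a feasible set that is not a continuous image of any convex set. If $\mathcal L$ contains a rotating type, then there are also:

(a) for every nonempty finite simplicial complex, a network whose feasible set is homeomorphic to it;

(b) for every real algebraic number $\zeta$, a network with a unique feasible dispatch, whose coordinates generate $\mathbb Q(\zeta)$;

(c) for every $k\ge1$, a network with $O(k)$ units and a unique feasible dispatch, which has a coordinate of algebraic degree $2^k$;

(d) a network with two library EHs whose feasible set has no mixed-integer convex formulation.

Statements (a)–(c) also hold for the optimal flows of single-attribute pooling instances with all degrees at most two, counting nodes in (c).

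**Proof.** By (5), or by the equation $z\cdot z=z$ in the rotating case, some network has exactly two feasible dispatches. A continuous image of a convex set is connected, which proves the first claim.

For (a)–(c), it suffices to give product systems. Lemmas 9 and 10 transfer their solution sets to networks. Step 5 above transfers them to exact flows, which are the optimal flows whenever they exist.

For (a), apply Lemma 8(b) to $\sum_ix_i=1$ and the equations $\prod_{i\in\sigma}x_i=0$ for all non-faces $\sigma$. For (b), apply it to the minimal polynomial of $\zeta$, after mapping a rational isolating interval affinely onto $[0,1]$. For (c), take $z_0=1/2$ and $z_i^2=z_{i-1}$ for $i\le k$. Then $1/z_k$ is a root of $X^{2^k}-2$, which is irreducible by Eisenstein's criterion.

For (d), realize the parabola $x^2=z$ and use the parity argument of Lubin et al. (2022). Suppose that the feasible set were the projection of those points of a convex set at which finitely many specified coordinates are integers. Two distinct feasible points would have lifts whose integer coordinates agree modulo two. Their midpoint would then be feasible, but it is not on the parabola. ∎

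## 5. EXAMPLES

We apply Proposition 5 to three EHs with one dispatch factor.

*A gas valve.* The EH of Wang et al. (2020), with the efficiencies used there, has

$$
A(\alpha)=\begin{bmatrix}0.98&0\\0&0.9\end{bmatrix}+\alpha\begin{bmatrix}0&0.35\\0&-0.5\end{bmatrix}.
$$

The second matrix has the form $ue_2^T$, so the type is additive. It can be linearized in every network, including cascades. Theorem 6(a) applies with $\gamma=-5/9$ and recovers their mapping up to a constant factor.

*A crossover valve.* An EH that exchanges a fraction $\alpha$ of two streams has

$$
A(\alpha)=I+\alpha\begin{bmatrix}-1\\1\end{bmatrix}\begin{bmatrix}1&-1\end{bmatrix}.
$$

The rank is one, but the row vector has mixed signs. The type is switching, and ED is NP-complete.

*A gas valve carrying two fuels.* Add a second fuel to the first example, passing through the same valve. Give it a CHP electrical efficiency of $0.36$ and leave the other efficiencies unchanged. The coefficient of $\alpha$ becomes

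$$
\begin{bmatrix}0&0.35&0.36\\0&-0.5&-0.5\end{bmatrix},
$$

which has rank two. The type is rotating, so ED for networks over it is $\exists\mathbb R$-complete.

## 6. CONCLUSION

For EHs with rational affine coupling, a continuous mapping to a convex feasible set exists in every network exactly when the EHs are additive. Every other library makes ED either NP-complete or $\exists\mathbb R$-complete, and the edge directions of the output polytopes decide which. The standard pooling problem is $\exists\mathbb R$-complete even with one attribute and degrees at most two.

These results concern exact solutions, and the trichotomy allows the number of buses to grow. They do not cover load-dependent efficiencies, which are commonly approximated by piecewise linear models (Huang et al., 2019). Classifying such EHs is a natural next problem.
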